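# On the cost–connectivity tradeoff in quasi-bipartite digraphs and in hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Min-Cost Rooted Subset $k$-Edge-Connection problem we seek a cheapest subgraph of a digraph with $k$ edge disjoint paths from a root to each of $q$ terminals. We study instances in which every edge of positive cost is incident to a terminal or to the root. They are Set Cover hard for every $k$, and admit ratio $O(\ln k\ln q)$ by work of Chan et al. and of Nutov. We show that the Set Cover barrier disappears when $k\ge\ln q$ and some slack is allowed. For such $k$ we find, at a constant times the optimal cost, either $(1-\epsilon)k$ paths to every terminal for any fixed $\epsilon>0$, or $k$ paths when each edge may be bought twice. More generally, for $1\le s\le k$ a deterministic combinatorial algorithm finds $k-s+1$ paths at cost $O\big(\sum_{i=s}^k\frac1i+\frac{\ln q}{s}\big)$ times the optimum. Consequently, the version with unlimited edge copies admits ratio $O(1+\frac{\ln q}{k})$. For $k\le q$ both bounds are optimal up to a constant factor, unless P = NP. The same results hold for survivable network design in undirected hypergraphs with requirements in $\{0,k\}$.

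## 1 Introduction

Graphs and hypergraphs may have parallel edges, and all costs are non-negative. Our main subject is the following problem, also called $k$-Connected Directed Steiner Tree.

> **Min-Cost Rooted Subset $k$-Edge-Connection**
> *Input:* A digraph $G=(V,E)$ with edge costs $c$, a root $r$, a set $T\subseteq V\setminus\{r\}$ of $q$ terminals, and an integer $k$.
> *Output:* A cheapest edge set in which every terminal is reached from $r$ by $k$ edge disjoint paths.

In the **multi-copy version** an edge may be bought any number of times, and each copy is paid for. An edge set is **quasi-bipartite** if each of its edges has an end in $T\cup\{r\}$.

Frank [7] solved the problem exactly when all edges of positive cost enter terminals. Chan, Laekhanukit, Wei and Zhang [2] gave ratio $O(\ln k\ln q)$ for quasi-bipartite $G$. Nutov [19] obtained this ratio combinatorially, assuming only that the edges of positive cost are quasi-bipartite.

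Set Cover reduces to these instances, so ratio $o(\ln q)$ is not expected. For plain covering problems, however, this hardness vanishes when the requirements are large. If each of $q$ elements must be covered $k$ times and sets may be repeated, then randomized rounding gives ratio $O(1+\frac{\ln q}{k})$ [21, 15]. We ask whether the same holds for connectivity.

Independent rounding does not answer this, since it destroys long paths (see Section 4). The algorithms of [2, 19] do not answer it either. They raise the connectivity one unit at a time and lose a factor $\ln q$ on each unit, so their guarantee is logarithmic even if they stop at connectivity $k/2$. We show that the answer is positive, and determine how the ratio depends on the number of paths given up.

We work with set functions, and treat directed edges and undirected hyperedges together. A directed edge has two ends, one of which is its **head**. Every node of a hyperedge is both an end and a head. An edge is **inside** a set $A$ if $A$ contains all its ends. It **covers** $A$ if it has a head in $A$ but is not inside $A$. Let $\delta_J(A)$ be the set of edges in $J$ that cover $A$, and let $d_J(A)=|\delta_J(A)|$. An edge set covers a set family if each member is covered by one of its edges.

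> **Min-Cost Set Function Edge Cover**
> *Input:* A digraph or a hypergraph $G=(V,E)$ with edge costs $c$, and a function $f:2^V\to\mathbb Z_{\ge0}$.
> *Output:* A cheapest $J\subseteq E$ with $d_J(A)\ge f(A)$ for all $A\subseteq V$.

We assume that $E$ is feasible. A set $A$ is **$f$-positive** if $f(A)>0$. We are also given a set $T$ of $q$ terminals that intersects every $f$-positive set. Consider the inequalities

$$f(A)+f(B)\le f(A\cap B)+f(A\cup B), \tag{1}$$

$$f(A)+f(B)\le f(A\setminus B)+f(B\setminus A). \tag{2}$$

We study instances of two types.

- **Type D.** $G$ is a digraph, (1) holds for all $f$-positive $A,B$ with $A\cap B\cap T\ne\emptyset$, and every edge inside an $f$-positive set has an end in $T$. This is the quasi-bipartite, positively $T$-intersecting supermodular setting of [19].
- **Type U.** $G$ is an undirected hypergraph, and any two $f$-positive sets satisfy (1) or (2).

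The **residual function** of $J\subseteq E$ is $f^J(A)=\max\{f(A)-d_J(A),0\}$. We access $f$ as follows.

**Assumption 1.** *For any $J\subseteq E$ and disjoint $X,Y\subseteq V$ with $X\cap T\neq\emptyset$, the value $\max\{f^J(A):X\subseteq A\subseteq V\setminus Y\}$ can be computed in polynomial time.*

Let $\tau$ be the value of the standard LP relaxation,

$$\tau=\min\{c\cdot x:\ x(\delta_E(A))\ge f(A)\ \ \forall A\subseteq V,\ \ 0\le x\le1\},$$

and for integers $1\le s\le k$ let

$$\rho(k,s,q)=\sum_{i=s}^k\frac1i+\frac{\ln q}{s}.$$

**Theorem 1.** *Under Assumption 1 there is a deterministic polynomial time algorithm that, given an instance of type D or U with $f\le k$ and an integer $1\le s\le k$, finds $J\subseteq E$ such that*

$$d_J(A)\ge f(A)-s+1\ \ \text{ for all }A\subseteq V,\qquad c(J)=O(\rho(k,s,q))\cdot\tau .$$

**Corollary 1.** *Consider Min-Cost Rooted Subset $k$-Edge-Connection instances in which the edges of positive cost are quasi-bipartite, and let $\mathrm{opt}$ be the optimal cost.*

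1. *For any $1\le s\le k$, a subgraph with $k-s+1$ edge disjoint paths to every terminal and of cost $O(\rho(k,s,q))\cdot\mathrm{opt}$ can be found in polynomial time. In particular, for $0<\epsilon\le\frac12$ we get $(1-\epsilon)k$ paths at cost $O\big(\ln\frac1\epsilon+\frac{\ln q}{\epsilon k}\big)\cdot\mathrm{opt}$.*
2. *If the algorithm may buy two copies of each edge, we get $k$ paths at cost $O(1+\frac{\ln q}{k})\cdot\mathrm{opt}$.*
3. *The multi-copy version admits approximation ratio $O(1+\frac{\ln q}{k})$.*

*Proof.* Take the set $E_0$ of zero cost edges into the solution. Let $f(A)=\max\{k-d_{E_0}(A),0\}$ if $r\notin A$ and $A\cap T\ne\emptyset$, and let $f(A)=0$ otherwise. With the edge set $E\setminus E_0$ this is an instance of type D, and a query of Assumption 1 is a minimum cut computation. Part 1 follows from Theorem 1 and Menger's Theorem; for its second statement take $s=\lfloor\epsilon k\rfloor+1$.

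For part 2, double every edge and apply part 1 with requirement $2k$ and $s=k+1$. The new optimum is at most $2\cdot\mathrm{opt}$, and $\rho(2k,k+1,q)\le1+\frac{\ln q}k$.

For part 3, if $k\le|E|$ then replace each edge by $k$ copies and apply part 2. Otherwise solve the LP without the bounds $x\le 1$ and buy $\lfloor2x_e\rfloor$ copies of each edge $e$. Every relevant cut then gets at least $2k-|E|\ge k$ edges. ∎

For example, suppose we must choose a minimum weight set of relay nodes in a digraph, so that every node has $k$ internally disjoint paths from $r$ through relays. Split each node $v$ into a terminal $v^{\rm in}$ and a non-terminal $v^{\rm out}$, joined by an edge whose cost is the weight of $v$. The resulting instance is quasi-bipartite. Hence for fixed $\epsilon$ and $k\ge\ln|V|$ we get $(1-\epsilon)k$ paths at a constant times the optimal weight.

In **Hypergraph Survivable Network** the input is a hypergraph with edge costs and requirements $r_{uv}\le k$ on pairs of terminals. We seek a cheapest edge set with $r_{uv}$ edge disjoint $uv$-paths for every pair. The function $f(A)=\max\{r_{uv}:u\in A,v\notin A\}$ gives an instance of type U, cf. [13, 3], and Assumption 1 again reduces to minimum cuts. The same proof gives the following.

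**Corollary 2.** *For Hypergraph Survivable Network and any $1\le s\le k$, an edge set with $r_{uv}-s+1$ edge disjoint $uv$-paths for every pair and of cost $O(\rho(k,s,q))\cdot\mathrm{opt}$ can be found in polynomial time. If all requirements are in $\{0,k\}$, then all three parts of Corollary 1 hold for this problem.*

By a reduction from [23], see also [3], the first statement also applies to element-connectivity network design with weights on the non-terminals.

Our second theorem shows that both terms of $\rho$ are needed. It also shows that, unlike for plain covering problems, the ratio to the LP value does not tend to 1 as $k/\ln q$ grows.

**Theorem 2.** *Consider the instances of Corollary 1. In parts 1 and 2, let $k=k(q)$ and $s=s(q)$ be integers computable in time polynomial in $q$, with $1\le s\le k\le q$, and assume P $\ne$ NP.*

1. *No polynomial time algorithm finds, for all sufficiently large $q$, a subgraph with $k-s+1$ edge disjoint paths to every terminal and of cost at most $\frac1{32}\rho(k,s,q)\cdot\mathrm{opt}$.*
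2. *No polynomial time algorithm has ratio $\frac{\ln q}{2k}$ for the multi-copy version for all sufficiently large $q$.*
3. *For every $k$, the multi-copy version has a quasi-bipartite instance with $q=O(k^4)$ and integrality gap at least $2-\frac1k$.*

*Parts 1 and 2 also hold for Hypergraph Survivable Network with requirement $k$ between a root and each of $q$ other terminals.*

To the best of our knowledge, no $o(\ln q)$ ratio was known for the multi-copy versions, or for connectivity $k/2$, when $k$ is logarithmic in $q$. We make no attempt to optimize constants.

Our starting point is the method of [17, 2, 19], which goes back to Klein and Ravi [14] and to Kortsarz and Nutov [16]. It groups the most deficient sets into rings and covers many rings by edge sets that share one "prime" edge. Harmonic sums then arise from the backward augmentation of [9]. We instead work on all deficiency levels at once, and measure progress by an exponential potential, as in greedy algorithms for covering programs [22].

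The difficulty is that rings of different levels are nested, so the same part of an optimal solution could be charged at every level. We prevent this by growing a ball in each ring and letting it cross the balls of lighter rings for free. The crossings are then paid for by a count of branchings in a tree. Ball growing is a standard tool for connectivity one, see for example [10, 1].

We close this section with some related work. For $k=1$, ratio $O(\ln q)$ in quasi-bipartite digraphs is due to [12, 8]. The bound of [8] is relative to the LP, so $k$ copies of one tree give ratio $O(\ln q)$ for the multi-copy version. In general digraphs rooted $k$-connectivity is Label Cover hard [4]. Hypergraph Survivable Network admits ratio $O(d\ln k)$ when hyperedges have size at most $d$ [23], and ratio $O(k\ln|V|)$ in general [18]; see [3] for further bounds. In undirected graphs the ratio is 2 [13]. Bicriteria algorithms with an additive loss in connectivity are known for the undirected $k$-Edge-Connected Spanning Subgraph problem [11, 20].

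## 2 Covering set functions up to an additive loss (Theorem 1)

We may assume that $k=\max_Af(A)\ge s$, so $k\le|E|$. Let $J$ be the current partial solution and let $g=f^J$. The function $-d_J$ satisfies (1), and for hypergraphs it also satisfies (2). Every $g$-positive set is $f$-positive. Hence $g$ and $E\setminus J$ form an instance of the same type as the original one.

A **labeling** assigns an integer $\pi(v)\ge0$ to every terminal $v$. Let $\pi(A)$ be the largest label in $A\cap T$, or $0$ if $A\cap T=\emptyset$. The labeling is **valid** if

$$g(A)\le\pi(A)\qquad\text{for all }A\subseteq V .$$

The labeling $\pi\equiv k$ is valid, and adding edges to $J$ preserves validity. Our goal is to bring all labels below $s$. Let $U=\{v\in T:\pi(v)\ge s\}$, and for $v\in U$ let

$$\mathcal R_v=\{A\subseteq V:\ v\in A,\ \ \pi(A\setminus\{v\})<\pi(v),\ \ g(A)=\pi(v)\}.$$

Lowering $\pi(v)$ by one preserves validity if and only if $\mathcal R_v=\emptyset$. Adding an edge set $I\subseteq E\setminus J$ to $J$ replaces $\mathcal R_v$ by the family of its members that $I$ does not cover.

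**Lemma 1.** *Let $\pi$ be valid.*

*(i) Each $\mathcal R_v$ is a **ring**, that is, it is closed under intersection and union.*

*Now let $u,v\in U$ be distinct with $\pi(u)\le\pi(v)$, and let $A\in\mathcal R_u$ and $B\in\mathcal R_v$.*

*(ii) If $u\in B$ then $\pi(u)<\pi(v)$, $A\cap B\in\mathcal R_u$ and $A\cup B\in\mathcal R_v$.*

*(iii) If $u\notin B$ then $A\cap B\cap T=\emptyset$ in type D, and $A\setminus B\in\mathcal R_u$ in type U.*

*Proof.* Here (1) and (2) refer to the function $g$.

(i) Let $A,B\in\mathcal R_v$. They share the terminal $v$. Also (2) fails, since by validity $g(A\setminus B)$ and $g(B\setminus A)$ are less than $\pi(v)$. So (1) holds in both types. As $g(A\cap B)$ and $g(A\cup B)$ are at most $\pi(v)$, both equal $\pi(v)$.

(ii) We have $\pi(u)<\pi(v)$ by the definition of $\mathcal R_v$. The sets share the terminal $u$, and (2) fails since $g(A\setminus B)<\pi(u)$ and $g(B\setminus A)\le\pi(v)$. So (1) holds. As $g(A\cap B)\le\pi(u)$ and $g(A\cup B)\le\pi(v)$, both bounds are attained.

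(iii) Now $g(A\cap B)<\pi(u)$ and $g(A\cup B)\le\pi(v)$, so (1) fails. In type D this gives $A\cap B\cap T=\emptyset$. In type U it gives (2). As $g(A\setminus B)\le\pi(u)$ and $g(B\setminus A)\le\pi(v)$, we get $g(A\setminus B)=\pi(u)$. ∎

Terminals with empty rings cannot always be lowered together. The next lemma adapts to labelings the argument of [17, 19] for halving the number of cores.

**Lemma 2.** *Let $\pi$ be valid and let $U'=\{v\in U:\mathcal R_v=\emptyset\}$. Scan $U'$ once, in non-decreasing order of the labels, and lower the label of the scanned terminal by one whenever this preserves validity. Then for every $p$, at least half of the terminals in $U'$ with label $p$ are lowered.*

*Proof.* Let $\pi'$ be the labeling just after the terminals of $U'$ with original label $p$ have been scanned. Let $K$ be the set of those that were not lowered. The ring of $v\in K$ was non-empty when $v$ was scanned, and lowering other labels removes no set from it. Let $C_v$ be the minimal member of the ring of $v$ with respect to $\pi'$.

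The terminals of $K$ have equal labels, so Lemma 1(iii) applies to any two of them. In type U it gives $C_u\setminus C_v=C_u$, by minimality. So in both types the sets $C_v\cap T$, $v\in K$, are pairwise disjoint.

The ring of $v\in K$ with respect to $\pi$ is empty, so $C_v$ contains a terminal $z\ne v$ with $\pi(z)\ge p>\pi'(z)$. Labels above $p$ have not been changed yet. Thus $z$ had label $p$ and was lowered. Distinct terminals $v\in K$ give distinct terminals $z$. ∎

The main step is the following lemma, proved in the next section.

**Lemma 3.** *Let $\pi$ be valid and let $\lambda>0$. Give each $v\in U$ the weight $w_v=\lambda2^{\pi(v)}$, and let $W=\sum_{v\in U}w_v$. Then one can find in polynomial time $I\subseteq E\setminus J$ such that*

$$c(I)\le18W\qquad\text{and}\qquad\sum_{v\in U:\ I\text{ does not cover }\mathcal R_v}\pi(v)\,w_v\le4\tau .$$

If the zero cost edges form a feasible solution we return them. Otherwise $\tau\ge c_{\min}$, where $c_{\min}$ is the least positive edge cost, and we run the following algorithm.

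> **Algorithm 1:** Label-Reduction$(f,G,c,s)$
> 1. Let $J$ be the set of zero cost edges, and let $\pi\equiv k$.
> 2. While $U\neq\emptyset$:
>    - (a) For $W=c_{\min}/k,\ 2c_{\min}/k,\ 4c_{\min}/k,\ldots$ compute $I$ as in Lemma 3, with $\lambda$ chosen to give total weight $W$. Stop when the terminals whose rings are covered by $I$ have weight at least $W/2$.
>    - (b) Add $I$ to $J$, and lower labels as in Lemma 2.
> 3. Return $J$.

The labeling stays valid, so at the end $f^J\le s-1$, as required. To bound the cost we use the potential

$$\Psi=\sum_{v\in U}2^{\pi(v)} .$$

Consider an iteration. Its **level** is the least integer $p\ge s$ such that $\Psi\le4q2^p$ at the start of the iteration. Note that $p\le k$.

The terminals in $U$ with label below $p$ carry at most a quarter of the weight. Indeed, if $p=s$ there are none, and if $p>s$ they contribute at most $q2^{p-1}<\Psi/4$ to $\Psi$. By Lemma 3, the terminals with label at least $p$ whose rings are not covered have weight at most $4\tau/p$. Hence step (a) stops at the latest when $W\ge16\tau/p$. The first value of $W$ is at most $\tau/p$, so the last one is at most $32\tau/p$. Therefore

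$$c(I)\le576\,\tau/p .$$

After $I$ is added, the terminals with empty rings contribute at least $\Psi/2$. By Lemma 2 the lowered ones contribute at least $\Psi/4$, and each of them loses at least half of its contribution. So the potential drops to at most $\frac78\Psi$.

At a level $p>s$ we have $2q2^p<\Psi\le4q2^p$. Since $(7/8)^6<1/2$, there are at most 6 iterations at this level. At level $s$ we have $2^s\le\Psi\le4q2^s$, so there are at most $1+8\ln(4q)\le13+8\ln q$ iterations. Altogether

$$c(J)\le576\,\tau\left(\sum_{p=s+1}^k\frac6p+\frac{13+8\ln q}{s}\right)=O(\rho(k,s,q))\cdot\tau .$$

Thus Theorem 1 follows from Lemma 3.

## 3 Proof of Lemma 3

In this section "edge" means an edge of $E\setminus J$. An empty ring is covered trivially, so we remove from $U$ all terminals with empty rings; this only decreases $W$. Each remaining ring $\mathcal R_v$ has a unique maximal member $M_v$. Any two weights are equal or differ by a factor of at least 2. By Lemma 1(ii), for distinct $u,v\in U$,

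$$u\in M_v\quad\Longrightarrow\quad w_u\le w_v/2\ \text{ and }\ M_u\subseteq M_v . \tag{3}$$

### 3.1 Roadmap of the proof

The five steps below prove Lemma 3, given Lemmas 4, 5 and 6. The running time is discussed in Section 3.2, and the three lemmas are proved in Section 3.3.

**(A) Links.** For an edge set $L$ let $L_v$ be the set of its edges that are inside $M_v$. We say that $L$ **links** a node $a$ to $v$ if every member of $\mathcal R_v$ that is not covered by $L_v$ contains $a$. For connectivity one, this corresponds to a path from $a$ to $v$. **Lemma 4** shows that links to $u$ can be reused by any terminal $v$ with $w_v\ge w_u$.

**(B) Balls.** We process $U$ in non-decreasing order of weight and define for each $v$ a **ball** $N_v\subseteq M_v$. A processed terminal $u$ **owns** an edge $e$ if $e$ is inside $N_u$ and $c(e)\le w_u$. A processed terminal is **free** until it gets a parent.

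To process $v$, build an auxiliary digraph $\mathcal H_v$. Its nodes are those of $M_v$, and a new node $[u]$ for every free terminal $u\in M_v$. It has arcs of four types.

1. An arc $y\to a$ of length $0$, for all $y,a\in M_v$ such that every member of $\mathcal R_v$ containing $y$ contains $a$.
2. An arc $h\to a$ of length $c(e)$, for every edge $e$ inside $M_v$, head $h$ of $e$, and end $a$ of $e$.
3. An arc $h\to[u]$ of length $0$, for every edge $e$ owned by $u$ and head $h$ of $e$.
4. An arc $[u]\to a$ of length $0$, for every $a\in N_u$.

An arc of type 2 or 3 **represents** the edge $e$. Arcs of types 3 and 4 are well defined, since $N_u\subseteq M_v$ by (3).

Let $\Gamma_v$ be a shortest path arborescence of $\mathcal H_v$, rooted at $v$, on the nodes at distance at most $2w_v$ from $v$. The ball $N_v$ consists of the nodes of $M_v$ in $\Gamma_v$. If $[u]$ is in $\Gamma_v$ then $v$ becomes the **parent** of $u$. In this case $N_u\subseteq N_v$, so $v$ owns every edge that $u$ owns.

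**(C) Prime edges and loads.** An edge $e$ is **prime for $v$** if it has a head in $N_v$ and one of the following holds.

- (P1) $e$ is not inside $M_v$.
- (P2) There is $u\in U\setminus M_v$ with $w_u\le w_v$, such that $e$ is inside $M_u$ and has an end in $N_u$.

For $t\ge0$ let $S_v(t)$ be the set of nodes of $M_v$ at distance at most $t$ from $v$ in $\mathcal H_v$. By the arcs of type 1, $S_v(t)$ contains with each node $y$ the minimal member of $\mathcal R_v$ that contains $y$. So $S_v(t)$ is a non-empty union of members of $\mathcal R_v$, and hence $S_v(t)\in\mathcal R_v$.

The **load** $\ell_v(e)$ is the measure of the set of $t\in[0,w_v)$ for which $e$ covers $S_v(t)$. **Lemma 5** shows that every edge $e$ satisfies

$$\sum_{v:\ e\text{ is not prime for }v}\ell_v(e)\le3c(e). \tag{4}$$

**(D) Buying prime edges.** Initially no terminal is **served**. Scan the edges once. If the unserved terminals for which $e$ is prime have total weight at least $c(e)$, then buy $e$ and declare them served by $e$. The set $P$ of bought edges has cost at most $W$.

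Let $U_0$ be the set of terminals in $U$ that remain unserved. For every edge $e$, the terminals of $U_0$ for which $e$ is prime have total weight at most $c(e)$. Since $\ell_v(e)\le w_v$, together with (4) this gives $\sum_{v\in U_0}\ell_v(e)\le4c(e)$.

Let $x$ be an optimal LP solution for the original function $f$. Since $x\le1$, every $A\in\mathcal R_v$ satisfies $x(\delta_{E\setminus J}(A))\ge f(A)-d_J(A)=\pi(v)$. We apply this to $A=S_v(t)$, integrate over $t\in[0,w_v)$, and sum over $U_0$:

$$\sum_{v\in U_0}\pi(v)\,w_v\ \le\ \sum_e x_e\sum_{v\in U_0}\ell_v(e)\ \le\ 4\tau . \tag{5}$$

**(E) Buying links.** We define sets $X_v\subseteq N_v$, initially empty. Let $v$ be served by $e$. Put into $X_v$ a head $h\in N_v$ of $e$. If (P1) fails, then also choose $u$ as in (P2) and put into $X_u$ an end of $e$ that lies in $N_u$. Since $w_u\le w_v$, in the end $\sum_v|X_v|w_v\le2W$. By **Lemma 6** we can find an edge set $L$ of cost at most $17W$ that links every node of $X_v$ to $v$, for all $v\in U$.

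Let $I=P\cup L$, so $c(I)\le18W$. By (5) it remains to show that $I$ covers the ring of every served terminal $v$. Suppose that $B\in\mathcal R_v$ is not covered by $I$, and let $e,h$ be as above. Then $h\in B$, as $L$ links $h$ to $v$. Since $e$ does not cover $B$, it is inside $B\subseteq M_v$. So (P1) fails, and the terminal $u\notin M_v$ was chosen. The edge $e$ is inside $M_u$, and $L$ links an end of $e$ to $u$. Lemma 4 now gives $u\in B\subseteq M_v$, a contradiction.

### 3.2 Implementation

Let $v\in U$ and let $Q_v=\{z\in T\setminus\{v\}:\pi(z)\ge\pi(v)\}$. Suppose we wish to know whether $\mathcal R_v$ has a member that contains a set $X$ and is disjoint from a set $Y$. This holds if and only if $X\cup\{v\}$ and $Y\cup Q_v$ are disjoint and the query of Assumption 1 on these two sets returns $\pi(v)$. So $O(|V|^2)$ queries decide whether $\mathcal R_v$ is empty, and find $M_v$ and the arcs of type 1.

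The rest of steps (B)–(E) consists of one shortest path computation per terminal and of scans of edges and arborescences. The loads and the vector $x$ are used only in the analysis, so no LP is solved.

Algorithm 1 has $O(k+\ln q)$ iterations, where $k\le|E|$. Since $\tau\le c(E)$, each iteration tries $O(1+\log(k\,c(E)/c_{\min}))$ values of $W$. Hence the whole algorithm runs in polynomial time.

### 3.3 Proofs of Lemmas

We begin with the lemma announced in part (A).

**Lemma 4.** *Let $u,v\in U$ be distinct with $w_u\le w_v$. Let $e$ be an edge inside $M_u$, and let $L$ link some end of $e$ to $u$. If $B\in\mathcal R_v$ is not covered by $L_u$ and $e$ is inside $B$, then $B$ contains $u$ and every node that $L$ links to $u$.*

*Proof.* Suppose that $u\notin B$, and apply Lemma 1(iii) to $M_u$ and $B$.

In type D we get $M_u\cap B\cap T=\emptyset$. But $e$ is inside both sets and has an end in $T$, a contradiction.

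In type U we get $M_u\setminus B\in\mathcal R_u$. Every edge of $L_u$ is inside $M_u$, and is either inside $B$ or disjoint from $B$. So $L_u$ does not cover $M_u\setminus B$. This set must then contain the linked end of $e$, although $e$ is inside $B$. This is again a contradiction.

Thus $u\in B$, and $M_u\cap B\in\mathcal R_u$ by Lemma 1(ii). An edge of $L_u$ with a head in $B$ is inside $M_u\cap B$, so $L_u$ does not cover this set. Hence $M_u\cap B$ contains every node that $L$ links to $u$. ∎

The next lemma completes part (C).

**Lemma 5.** *Inequality (4) holds for every edge $e$.*

*Proof.* Call $v$ a *user* of $e$ if $e$ is not prime for $v$ and $\ell_v(e)>0$. For a user $v$, some head of $e$ is at distance less than $w_v$ from $v$ in $\mathcal H_v$. Let $d<w_v$ be the least such distance. This head is in $N_v$, so both (P1) and (P2) fail. In particular $e$ is inside $M_v$. By the arcs of type 2, all ends of $e$ are at distance at most $d+c(e)$. Therefore

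$$\ell_v(e)\le\min\{c(e),w_v\},$$

and if $c(e)\le w_v$ then $v$ owns $e$.

*Distinct users have distinct weights.* Suppose that $u\neq v$ are users with $w_u=w_v$. Then $u\notin M_v$ by (3), while $e$ is inside $M_u$ and has an end in $N_u$. So (P2) holds for $v$, a contradiction.

*At most one user has weight at least $c(e)$.* Suppose that $u,v$ are users with $c(e)\le w_u<w_v$. Then $u$ owns $e$ and is processed before $v$. Ownership passes to parents, so when $v$ is processed some free terminal $u'$ owns $e$, and $w_{u'}\le w_v$. As (P2) fails for $v$, we have $u'\in M_v$. So $\mathcal H_v$ has a path of length $0$ through $[u']$ from every head of $e$ to every end of $e$. Then $e$ covers no set $S_v(t)$, contradicting $\ell_v(e)>0$.

Consequently, the users of weight at least $c(e)$ contribute at most $c(e)$ to the sum in (4). The other users have weights below $c(e)$ that pairwise differ by a factor of at least 2. They contribute at most $2c(e)$. ∎

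The arcs of types 3 and 4 have length zero, but using them requires buying edges. The last lemma bounds the total cost of these edges and completes part (E).

**Lemma 6.** *Given sets $X_v\subseteq N_v$, $v\in U$, one can find in polynomial time an edge set $L$ that links every node of $X_v$ to $v$, for all $v\in U$, such that*

$$c(L)\le4\sum_{v\in U}|X_v|w_v+9W .$$

*Proof.* Start with $L=\emptyset$ and $Y_v=X_v$ for all $v$. Go over $U$ in non-increasing order of weight. At $v$, let $\Gamma'_v$ be the union of the paths in $\Gamma_v$ from $v$ to the nodes of $Y_v$, and do the following.

- Add to $L$ the edges represented by the arcs of $\Gamma'_v$.
- For every node $[u]$ of $\Gamma'_v$, add to $Y_u$ the in-neighbor and all out-neighbors of $[u]$ in $\Gamma'_v$.

The added nodes lie in $N_u$. Also $w_u\le w_v/2$, so $u$ is handled after $v$. From now on $Y_v$ denotes the final set.

*Correctness.* We prove by induction on $w_v$ that $L$ links every node of $Y_v$ to $v$. Let $B\in\mathcal R_v$ be a set not covered by $L_v$. We walk down $\Gamma'_v$ from its root $v\in B$ and show that all its nodes in $M_v$ belong to $B$.

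If an arc of type 1 starts in $B$ then it ends in $B$, by definition. The same holds for an arc of type 2, since the edge it represents is in $L_v$ and so does not cover $B$.

Now consider two arcs $h\to[u]\to a$ with $h\in B$, and let $e$ be the edge represented by the first one. Then $e$ is inside $M_u\subseteq M_v$, so $e\in L_v$ and $e$ is inside $B$. Both $h$ and $a$ are in $Y_u$, so by induction $L$ links them to $u$. Finally, $L_u\subseteq L_v$ does not cover $B$. Lemma 4 gives $a\in B$.

*Cost.* Let $Z=\sum_v|Y_v|w_v$. The arborescence $\Gamma'_v$ is a union of $|Y_v|$ paths of length at most $2w_v$. So the edges represented by arcs of type 2 cost at most $2Z$ in total. Each terminal $u$ has at most one parent, so $[u]$ appears in at most one arborescence. There it is entered by one arc of type 3, which represents an edge of cost at most $w_u$. Thus

$$c(L)\le2Z+W .$$

It remains to bound $Z$. For a node $[u]$ of $\Gamma'_v$ let $b_u$ be its out-degree in $\Gamma'_v$. All leaves of $\Gamma'_v$ are in $Y_v$, so $b_u\ge1$ and $\sum_{[u]\in\Gamma'_v}(b_u-1)\le|Y_v|$. At $v$ we add at most $b_u+1$ nodes to $Y_u$, and

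$$\sum_{[u]\in\Gamma'_v}(b_u+1)w_u\ \le\ 2\sum_{[u]\in\Gamma'_v}w_u+\frac{w_v}2\sum_{[u]\in\Gamma'_v}(b_u-1)\ \le\ 2\sum_{[u]\in\Gamma'_v}w_u+\frac12|Y_v|w_v .$$

Summing over $v$ gives $Z\le\sum_v|X_v|w_v+2W+Z/2$. Hence $Z\le2\sum_v|X_v|w_v+4W$, and the bound on $c(L)$ follows. ∎

This proves Lemma 3, and with it Theorem 1 and Corollaries 1 and 2.

## 4 Lower bounds (Theorem 2)

By Dinur and Steurer [5], unweighted Set Cover with $q$ elements has no polynomial time algorithm with ratio $\frac12\ln q$, unless P = NP. Instances with bounded $q$ can be solved exactly, so we may assume that $q$ is large. Fix a Set Cover instance with optimal value $\gamma$.

For $1\le m\le k$ build a digraph $G_m$ from $m$ copies of this instance. It has a root $r$ and a terminal $t_a$ for every element $a$. For $i=1,\ldots,m$ it has a node $y_{S,i}$ for every set $S$ and a node $z_{a,i}$ for every element $a$. Its edges are:

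- $r\to y_{S,i}$, of cost 1;
- $y_{S,i}\to z_{a,i}$ for $a\in S$, and $z_{a,i}\to t_a$, of cost 0;
- $k-m$ parallel edges $r\to t_a$, of cost 0.

All edges of positive cost are incident to $r$. In the hypergraph version we omit the nodes $y_{S,i}$, use hyperedges $\{r\}\cup\{z_{a,i}:a\in S\}$ of cost 1, and make the remaining edges undirected.

In both versions an edge set chooses a collection of sets in each copy, and its cost is the total size of these collections. Choosing an optimal cover in every copy shows that $\mathrm{opt}\le m\gamma$. If an element $a$ is left uncovered in $j$ copies, then the corresponding $j$ edges at $t_a$ lie on no $rt_a$-path, so there are at most $k-j$ edge disjoint $rt_a$-paths. Thus in a solution with $k-s+1$ paths to every terminal, each element is uncovered in at most $s-1$ copies.

*Proof of part 1.* Suppose there is an algorithm with cost at most $\alpha\cdot\mathrm{opt}$, where $\alpha=\rho(k,s,q)/32$. Let $H=\sum_{i=s}^k1/i$.

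If $H\le\frac{\ln q}s$ then $\alpha\le\frac{\ln q}{16s}$. Run the algorithm on $G_s$. Every element is covered in some copy, so the chosen sets form a cover of size at most $\alpha s\gamma\le\frac1{16}\gamma\ln q$.

Now let $H>\frac{\ln q}s$, so $\alpha\le H/16$. We claim that $k\ge16s$. Consider $G_k$ for the instance that has a single set, containing all $q$ elements. There $\mathrm{opt}\le k$, while the algorithm must pay at least $k-s+1\ge Hs$. So $Hs\le\alpha k\le Hk/16$, which proves the claim. Let $\beta=\ln\frac k{2s}$. Then $\ln8\le\beta\le\ln q$ and

$$H\le1+\ln(k/s)=1+\ln2+\beta\le2\beta .$$

We build a cover in rounds, as in Feige's argument for Maximum Coverage [6]. In each round take $G_k$, add $k$ zero cost edges from $r$ to $t_a$ for every element $a$ that is already covered, and run the algorithm.

Fewer than half of the $k$ copies use more than $2\alpha\gamma$ sets. Fewer than half leave uncovered more than a fraction $2s/k=e^{-\beta}$ of the remaining elements. Choose a copy that is of neither kind, and add its sets to the cover. After at most $\lfloor\ln q/\beta\rfloor+1\le2\ln q/\beta$ rounds all elements are covered. The size of the cover is at most

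$$2\alpha\gamma\cdot\frac{2\ln q}\beta\le\frac H{4\beta}\,\gamma\ln q\le\frac12\,\gamma\ln q .$$

In both cases we get ratio $\frac12\ln q$ for Set Cover. ∎

*Proof of part 2.* Take $G_1$ without the edges $r\to t_a$. The optimum of the multi-copy version is at most $k\gamma$, and the sets chosen by any feasible solution form a cover. So ratio $\frac{\ln q}{2k}$ gives a cover of size at most $\frac12\gamma\ln q$. ∎

*Proof of part 3.* Let $m=k^2$. For $1\le i,j\le m$ take terminals $t$, $t_i$, $a_{ij}$ and non-terminals $b_{ij}$. The edges $a_{ij}\to b_{ij}$ have cost 1, and all other edges have cost 0. The graph consists of the $m$ *rows*

$$r\to a_{i1}\to b_{i1}\to a_{i2}\to b_{i2}\to\cdots\to a_{im}\to b_{im}\to t ,$$

and of the edges $t\to a_{ij}$ and $b_{ij}\to t_i$. It is quasi-bipartite.

Let $x_e=k/m$ on the edges of cost 1 and $x_e=k$ on the others, so $c\cdot x=km$. Let $A$ contain a terminal but not $r$.

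- If $t\in A$ then each of the $m$ rows enters $A$.
- If $t\notin A$ and some $a_{ij}\in A$, then the edge $t\to a_{ij}$ enters $A$.
- Otherwise some $t_i\in A$, and each of the $m$ paths $a_{ij}\to b_{ij}\to t_i$ enters $A$.

In all cases $x(\delta_E(A))\ge k$, so $x$ is feasible.

In an integral solution, each of the $k$ edge disjoint $rt$-paths traverses a whole row. These paths cost $km$ and use at most $k$ rows. In each other row $i$ we must pay at least $k$, since only the edges $a_{ij}\to b_{ij}$ enter the set $\{t_i,b_{i1},\ldots,b_{im}\}$. The total cost is at least $km+k(m-k)=(2-\frac1k)\,km$. ∎

This instance also shows why independent rounding fails. If each edge of cost 1 is kept independently with probability $Cx_e=C/k$, for a constant $C$, then $t$ is reachable from $r$ with probability at most $m(C/k)^m$. We leave open whether the integrality gap of the multi-copy version tends to exactly 2 as $k/\ln q\to\infty$.
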